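# Testing and Estimating Monotone Classifiers on Arbitrary Orders with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels are needed to find out whether a monotone classifier fits the data, when both the partial order and the data distribution are arbitrary. Learning such a classifier takes $\Omega(d)$ labels, where the VC-dimension $d$ is the width of the order. For testing, the best general bound has been the square-root bound of Fischer et al. (2002). We show that for every fixed $\epsilon$, only $d^{O(\log\log\log d/\log\log d)}=d^{o(1)}$ adaptive label queries to a pool of $O(d/\epsilon^2)$ unlabeled examples are needed. In particular, Boolean monotonicity on any $n$-element poset can be tested with $n^{o(1)}$ queries. The result holds for every binary class defined by constraints on pairs of examples.

We also study the harder task of estimating the optimal error to within $\pm\epsilon$. We show that $O_\epsilon(d^{1-c(\epsilon)})$ labels suffice for monotone classifiers, with $c(\epsilon)>0$. The same algorithm estimates the optimal adversarially robust error of any two-class data set of $n$ points, under any perturbation model, from $O_\epsilon(n^{1-c(\epsilon)})$ labels. With three classes, $\Omega(n)$ labels can be necessary.

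## 1 Introduction

Imagine that you hold a large collection of unlabeled records, such as loan applications or candidate matches between two databases. You would like a *monotone* classifier for them: if a record is accepted, then so is every record that is at least as good in all respects. Labels are expensive, and with many features there are many incomparable records, so learning may require labeling a large part of the collection. Can a much smaller number of labels tell you whether a monotone classifier would fit?

We study two versions of this question in the active model of Balcan et al. (2012). The algorithm sees a pool of unlabeled examples and pays only for the labels it requests.

**Testing:** The first task is to distinguish data that some monotone classifier fits perfectly from data on which every monotone classifier has error above $\epsilon$. In the second case, a pool of $n$ examples contains $\Omega(\epsilon n)$ disjoint pairs that violate monotonicity. By the birthday paradox, $O(\sqrt{n/\epsilon})$ random labels expose one of them (Fischer et al., 2002).

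Much better testers exist for structured orders such as grids and hypercubes, but the order induced on a pool of high-dimensional examples can be any order at all. To our knowledge, the exponent $1/2$ has not been improved for general orders. We show that with adaptive queries it can be made arbitrarily small.

**Estimating the optimal error:** Real data is rarely fit perfectly, so the second task is to estimate the error of the best classifier. On a pool, this error is the normalized size of a maximum matching of violating pairs.

The same quantity arises in adversarial robustness. The least robust error that any classifier can achieve on a two-class data set is given by a maximum matching between oppositely labeled points whose perturbation sets meet (see Bhagoji et al., 2019). Here too the geometry is known and only the labels are hidden. We show that a polynomially small fraction of the labels determines this quantity to any fixed accuracy.

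Both algorithms maintain an explicit guess, a fractional matching, for where the violating pairs are. Label queries either confirm that there are violations or produce a linear inequality that refutes the guess. An entropy argument shows that the guess cannot be refuted many times.

## 2 Our Results

Call a class *pairwise* if a labeled sample is consistent with it whenever every two of its examples are. We show (Theorem 4) that for every integer $k\ge2$, every binary pairwise class of VC-dimension $d$ can be tested with
$$d^{1/k}\,(1/\epsilon)^{k^{O(k)}}$$
label queries on $O(d/\epsilon^2)$ unlabeled examples. The tester has one-sided error and works for any unknown distribution. Optimizing $k$ gives $d^{O(\log\log\log d/\log\log d)}$ labels whenever $\epsilon\ge2^{-\sqrt{\log d}}$.

This follows from a statement about graphs (Theorem 5). If a hidden set of vertices in a known $N$-vertex graph induces a matching of linear size, then $N^{o(1)}$ adaptive membership queries find an edge inside the set.

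For estimation, we show (Theorem 7) that if conflicts occur only between opposite labels, then the optimal error on a pool of size $n$ can be estimated to within $\pm\epsilon$ from $O_\epsilon(n^{1-c})$ labels, where $c=2^{-O(\epsilon^{-1}\log(1/\epsilon))}$. This covers monotone classification and robust classification. It also covers isotonic regression on any order and Lipschitz regression on any metric space (Corollary 9).

The restriction on conflicts cannot be dropped. We show (Theorem 10) that estimation can require $\Omega(n)$ labels for general pairwise classes, and for robust classification with three classes.

We count only labels and unlabeled examples, and do not analyze running time. We leave open whether testing is possible with polylogarithmically many labels, and whether estimation is possible with $n^{o(1)}$.

## 3 Preliminaries and Related Work

### 3.1 Active Testing and Error Estimation

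Let $\mathcal C$ be a nonempty class of functions $h:\mathcal X\to\{0,1,*\}$, where the output $*$ always counts as a mistake. We call $\mathcal C$ *binary* if $*$ is never used.

A *pool* is a list of known points $x_1,\dots,x_n$ with hidden labels $y_1,\dots,y_n\in\{0,1\}$, which may be queried adaptively. Write
$$\mathrm{err}(\mathcal C)=\min_{h\in\mathcal C}\tfrac1n|\{i:h(x_i)\ne y_i\}|.$$
A *tester* always accepts if $\mathrm{err}(\mathcal C)=0$, and rejects with probability at least $2/3$ if $\mathrm{err}(\mathcal C)>\epsilon$. An *estimator* outputs $\mathrm{err}(\mathcal C)\pm\epsilon$ with probability at least $2/3$. Throughout, $\epsilon\in(0,1/2]$.

In the distributional versions, the pool is drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, and the target is $\inf_{h\in\mathcal C}\Pr_{\mathcal D}[h(x)\ne y]$. Suppose $\mathcal C$ is binary with VC-dimension $d\ge1$. By uniform convergence, on a pool of size $O(d/\epsilon^2)$ the value $\mathrm{err}(\mathcal C)$ is within $\epsilon/2$ of the target with probability $0.95$. If the target is $0$, then $\mathrm{err}(\mathcal C)=0$ almost surely. So it is enough to handle arbitrary pools with success probability $3/4$. This reduction is taken from Blum and Hu (2018).

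Testing with fewer labels than learning goes back to Goldreich et al. (1998) and Kearns and Ron (2000). For unions of intervals, Balcan et al. (2012) gave an active tester, and Blum and Hu (2018) an estimator, whose label complexity is independent of the VC-dimension. Kong and Valiant (2018) gave sublinear estimators for linear models under distributional assumptions, and asked about more general model classes.

### 3.2 Pairwise Classes

A finite list of labeled examples is *realizable* if some $h\in\mathcal C$ is correct on all of them. The class is *pairwise* if a list is realizable whenever all its sublists of size at most two are. It is *bipartite pairwise* if, in addition, any two individually realizable examples with the same label are jointly realizable. The following classes are bipartite pairwise.

1. **Monotone classifiers** for any partial order on $\mathcal X$. The VC-dimension is the width of the order, that is, the size of its largest antichain.
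2. More generally, **binary classes closed under pointwise AND and OR**. If $h_{ij}$ is correct on positive example $i$ and negative example $j$, then $\bigvee_i\bigwedge_jh_{ij}$ is correct on all examples. Lists with a single label need only one of the two operations.
3. **Robust classifiers.** Each $x$ has a nonempty set $\mathcal U(x)$ of perturbations. For every binary function $g$ on perturbations, let $h_g(x)=b$ if $g\equiv b$ on $\mathcal U(x)$, and $h_g(x)=*$ if $g$ is not constant there. Then $\mathrm{err}(\mathcal C)$ is the least robust error of any classifier on the pool.

The *conflict graph* $G$ of a pool has the $N=2n$ vertices $(i,b)$, for $i\in[n]$ and $b\in\{0,1\}$. Call $(i,b)$ *bad* if the example $(x_i,b)$ is not realizable. Join two vertices $(i,b)$ and $(j,b')$ with $i\ne j$ if neither is bad and the two examples are not jointly realizable.

The graph does not depend on the labels. The labels determine the hidden set $S=\{(i,y_i):i\in[n]\}$, and a membership query to $S$ costs one label.

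**Lemma 1.** *For a pairwise class, $n\cdot\mathrm{err}(\mathcal C)$ equals the number of bad vertices in $S$ plus the minimum size of a vertex cover of $G[S]$. For a bipartite pairwise class, $G$ is bipartite.*

*Proof.* A subset of $S$ is realizable exactly when it contains no bad vertex and no edge, and bad vertices are isolated. The quantity $n\cdot\mathrm{err}(\mathcal C)$ is the least number of elements whose removal from $S$ leaves a realizable subset. In the bipartite case, every edge joins opposite labels. ∎

### 3.3 Monotonicity and Matchings

For Boolean functions on an arbitrary $n$-element poset, Fischer et al. (2002) gave an $O(\sqrt{n/\epsilon})$-query tester. They showed the problem equivalent to testing whether an assignment satisfies a known 2-CNF. Using Ruzsa–Szemerédi graphs, they also proved a lower bound of $n^{\Omega(1/\log\log n)}$ for non-adaptive testers, which gives $\Omega(\log n/\log\log n)$ for adaptive ones. Blais et al. (2021) gave a distribution-free sample-based tester, whose complexity is also polynomial. For real-valued labels, which our tester does not cover, Yoshida (2026) proved polynomial lower bounds.

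Tao and Wang (2021) actively learn near-optimal monotone classifiers with a number of labels nearly linear in the width. Lange et al. (2022) and Lange and Vasilyan (2023) use local computation algorithms to correct functions and to approximate the distance to monotonicity, in orders where each point is comparable to relatively few others.

For general graphs, Bhattacharya et al. (2023) estimate the maximum matching size to within $\pm\epsilon N$ using $N^{2-\Omega_\epsilon(1)}$ adjacency queries. That bound does not limit the number of vertices inspected, which is the cost here.

Several of our ingredients have earlier sources:

- Refining a guess by reweighting the edges that a vertex cover misses is familiar from streaming algorithms for matching (Ahn and Guha, 2018; Assadi, 2024).
- Enclosing an independent set using a small sample is in the spirit of Goldreich et al. (1998) and of graph containers (Kleitman and Winston, 1982).
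- Lemma 6 is a form of the theorem that many large eigenvalues force a small non-expanding set (Arora et al., 2010; Steurer, 2010). We include a proof of the form we need.

### 3.4 Fractional Matchings

A *fractional matching* in a graph on $m$ vertices is a symmetric nonnegative $m\times m$ matrix $X$, supported on the edges, with row sums at most $1$. Its operator norm is at most $1$. For a set $F$ of ordered pairs, let $X(F)=\sum_{(u,v)\in F}X_{uv}$.

For $\alpha\in(0,1]$, let $\mathcal P(\alpha)$ be the polytope of fractional matchings whose entries sum to $\alpha m$. If a matching covers at least $\alpha m$ vertices, then scaling down its adjacency matrix gives an element of $\mathcal P(\alpha)$.

The *entropy* of $X\in\mathcal P(\alpha)$ is the Shannon entropy of the probability distribution $X/(\alpha m)$. It lies in $[0,2\ln m]$. Vector norms are Euclidean unless marked otherwise.

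## 4 The Cutting Lemma and the Rectangle Lemma

The first lemma bounds the number of times a maximum-entropy guess can be refuted.

**Lemma 2 (Cutting Lemma).** *Let $\kappa>0$ and $\mathcal P_0=\mathcal P(\alpha)$. While $\mathcal P_t$ is nonempty, let $X_t$ be its element of maximum entropy. Obtain $\mathcal P_{t+1}$ from $\mathcal P_t$ by imposing on its elements $Y$ one of the constraints*
$$Y(F_t)\ge X_t(F_t)+\kappa m\qquad\text{or}\qquad Y(F_t)\le X_t(F_t)-\kappa m,$$
*where $F_t$ is any set of ordered pairs. Then the polytope is empty after at most $T=\lfloor\kappa^{-2}\ln m\rfloor+1$ steps.*

*Proof.* Suppose $p$ maximizes entropy over a closed convex set of distributions and $p'$ lies in that set. Then $H(p)-H(p')\ge\mathrm{KL}(p'\|p)$, by the Pythagorean inequality for information projections (Csiszár, 1975).

Apply this to the normalizations of $X_t$ and $X_{t+1}$. Their probabilities of $F_t$ differ by at least $\kappa/\alpha\ge\kappa$, so by Pinsker's inequality the entropy drops by at least $2\kappa^2$. Hence $\mathcal P_t\ne\emptyset$ implies $2t\kappa^2\le2\ln m$. ∎

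The second lemma produces refutations. If a hidden set $I$ carries almost none of the guess, then a few queries find an explicit rectangle that nearly contains $I\times I$ and also carries little of the guess.

**Lemma 3 (Rectangle Lemma).** *Let $\beta,\delta\in(0,1)$ and $\eta=\beta^3/24$. Let $X$ be a known fractional matching on $m$ vertices, written as $X=\Lambda+E$ with $\|\Lambda\|_F^2\le r$ and $\|E\|_{\mathrm{op}}\le\eta$. There is an algorithm that makes $q=\lceil r/(\eta^2\delta)\rceil$ membership queries to a hidden set $I$ and outputs sets $A,B$ with the following properties.*

1. *$X(A\times B)\le\beta m$.*
2. *If $X(I\times I)\le\eta m$, then with probability at least $1-\delta$, every fractional matching $M$ satisfies $M\big((I\times I)\setminus(A\times B)\big)\le\beta m$.*

*Proof.* Let $s=\mathbf 1_I$ and $a=Xs$. Query independent uniform vertices $v_1,\dots,v_q$, and put
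$$\hat s=\frac mq\sum_{i=1}^qs_{v_i}e_{v_i},\qquad\hat a=\Lambda\hat s.$$
Output
$$A=\{u:|\hat a_u|\le\beta^2/4\},\qquad B=\{v:(X\mathbf 1_A)_v\le\beta\}.$$
The first property follows from the definition of $B$.

For the second, we have $\mathbb E\hat s=s$ and
$$\mathbb E\|\Lambda(\hat s-s)\|^2\le\frac mq\sum_v\|\Lambda e_v\|^2\le\delta\eta^2m.$$
By Markov's inequality, $\|\Lambda(\hat s-s)\|\le\eta\sqrt m$ with probability at least $1-\delta$. Also $\|Es\|\le\eta\sqrt m$. On this event, therefore, $\|\hat a-a\|_1\le2\eta m$.

Since $\sum_{u\in I}a_u=X(I\times I)\le\eta m$, we get $\sum_{u\in I}|\hat a_u|\le3\eta m$. Thus
$$|I\setminus A|\le12\eta m/\beta^2=\beta m/2.$$
By symmetry of $X$,
$$\sum_{v\in I}(X\mathbf 1_A)_v=\sum_{u\in A}a_u\le(\beta^2/4+2\eta)m\le\beta^2m/2,$$
so $|I\setminus B|\le\beta m/2$.

Every pair in $(I\times I)\setminus(A\times B)$ lies in a row indexed by $I\setminus A$ or a column indexed by $I\setminus B$. Each row and column of $M$ has mass at most $1$, which proves the second property. ∎

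## 5 Testing Pairwise Classes

**Theorem 4 (main theorem).** *Let $k\ge2$ be an integer. Every pairwise class has a tester that uses $n^{1/k}(1/\epsilon)^{k^{O(k)}}$ label queries on any pool of size $n$.*

*If the class is binary with VC-dimension $d\ge1$, it has a tester for arbitrary unknown distributions that uses $d^{1/k}(1/\epsilon)^{k^{O(k)}}$ label queries on $O(d/\epsilon^2)$ unlabeled examples. For large $d$ and $\epsilon\ge2^{-\sqrt{\log d}}$, a suitable $k$ makes the number of queries $d^{O(\log\log\log d/\log\log d)}$.*

We derive Theorem 4 from the following result.

**Theorem 5.** *Let $k\ge2$ be an integer, let $\alpha\in(0,1/2]$, and let $G$ be a known graph on $N$ vertices. There is an algorithm that makes at most $N^{1/k}(1/\alpha)^{k^{O(k)}}$ membership queries to a hidden set $S$ and has the following guarantee. If $G[S]$ has a matching covering at least $\alpha N$ vertices, then with probability at least $3/4$ the algorithm queries both endpoints of an edge of $G[S]$.*

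The Rectangle Lemma is cheap when the guess has few large eigenvalues. We first show that otherwise the guess has noticeable mass inside small clusters, where the search can continue recursively.

### 5.1 Finding Clusters

**Lemma 6.** *Let $\eta\in(0,1/2]$, $r=N^{1/k}$ and $\gamma=\eta^{16k}/16$, and suppose $r^{1/4}\ge4/\gamma$. For every fractional matching $X$ on $m\le N$ vertices, there is a possibly empty family of disjoint vertex sets $W_1,W_2,\dots$ with the following properties.*

1. *For each $i$, $|W_i|\le m/r^{1/4}$ and $X(W_i\times W_i)\ge\gamma|W_i|$.*
2. *The matrix $X'$ obtained by zeroing the rows and columns in $\bigcup_iW_i$ has at most $r$ eigenvalues of absolute value at least $\eta$.*

*Proof.* We choose the sets one at a time. Let $X'$ be the current matrix, and suppose that it has more than $r$ such eigenvalues. It suffices to find one more nonempty set that satisfies the first property and is disjoint from the earlier sets.

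*A concentrated vector.* Let $j=\lfloor\ln r/(4\ln(1/\eta))\rfloor$. The hypothesis gives $r\ge\eta^{-4}$, so $j\ge1$ and $j\ge\ln r/(8\ln(1/\eta))$. We have
$$\sum_v\|X'^je_v\|^2=\operatorname{tr}(X'^{2j})\ge r\eta^{2j}\ge\sqrt r.$$
Choose $v$ with $\|X'^je_v\|^2\ge\sqrt r/m$, and put $f_i=X'^ie_v$ for $0\le i\le j$. These vectors are nonnegative, vanish on the earlier sets, and have $\ell_1$ norm at most $1$. Their squared Euclidean norms are nonincreasing, starting at $1$ and ending at no less than $\sqrt r/m\ge1/N$. So for some $i<j$,
$$\|f_{i+1}\|^2\ge N^{-1/j}\|f_i\|^2\ge\eta^{8k}\|f_i\|^2.$$

Let $h=f_i+f_{i+1}$. Then $\|h\|_1\le2$ and $\sqrt r/m\le\|h\|^2\le4\|f_i\|^2$. Since all entries are nonnegative,
$$\langle h,X'h\rangle\ge2\langle f_{i+1},X'f_i\rangle=2\|f_{i+1}\|^2\ge\tfrac12\eta^{8k}\|h\|^2.$$

*Rounding to a set.* By Cauchy–Schwarz,
$$\langle h,X'h\rangle^2\le\Big(\sum_{u,w}X'_{uw}\min(h_u,h_w)^2\Big)\Big(\sum_{u,w}X'_{uw}\max(h_u,h_w)^2\Big).$$
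The last factor is at most $2\|h\|^2$. So the level sets $V_t=\{u:h_u^2>t\}$ satisfy
$$\int_0^\infty X'(V_t\times V_t)\,dt=\sum_{u,w}X'_{uw}\min(h_u,h_w)^2\ge2\gamma\|h\|^2.$$

Let $\tau=\gamma\|h\|^2/2$. Since $X'(V_t\times V_t)\le|V_t|$, the range $t\le\tau^2$ contributes at most
$$\sum_u\min(h_u^2,\tau^2)\le\tau\|h\|_1\le\gamma\|h\|^2.$$
The range $t>\tau^2$ therefore contributes at least $\gamma\|h\|^2=\gamma\int_0^\infty|V_t|\,dt$. Hence some $t>\tau^2$ has $V_t\ne\emptyset$ and $X'(V_t\times V_t)\ge\gamma|V_t|$. For this $t$,
$$|V_t|\le\frac{\|h\|_1}{\tau}\le\frac{4m}{\gamma\sqrt r}\le\frac m{r^{1/4}}.$$
We take $V_t$ as the next set. ∎

### 5.2 Proof of Theorem 5

Fix $r=N^{1/k}$ for the whole recursion, and let $\alpha_*=\alpha^{(300k)^{4k+1}}$. If $r^{1/4}<4/\alpha_*$, then $N\le(1/\alpha)^{k^{O(k)}}$ and we query every vertex. Assume from now on that $r^{1/4}\ge4/\alpha_*$.

We define a procedure $\mathrm{Search}(V,a)$ for a set $V$ of $m$ vertices and a density $a\le1/2$. The algorithm is $\mathrm{Search}(V(G),\alpha)$, and it stops as soon as it finds an edge of $G[S]$.

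If $m\le r$, the procedure queries all of $V$. Otherwise, it sets
$$\beta=\frac a8,\quad\eta=\frac{\beta^3}{24},\quad\gamma=\frac{\eta^{16k}}{16},\quad\kappa=\frac{\beta\gamma}2,\quad T=\lfloor\kappa^{-2}\ln m\rfloor+1,\quad\delta=\frac1{4T}.$$
It starts from the polytope $\mathcal P(a)$ of the graph $G[V]$ and performs rounds until the polytope is empty.

In each round, it takes the maximum-entropy element $X$ and applies Lemma 6, obtaining clusters $W_i$ and a matrix $X'$. Let $W=\bigcup_iW_i$. There are two cases.

**Case 1: $|W|\ge\beta m$.** Repeat the following $\lceil4\kappa^{-1}\ln(1/\delta)\rceil$ times: draw a uniform vertex of $V$, and if it lies in a cluster $W_i$, call $\mathrm{Search}(W_i,\kappa/2)$. Then set $F=\bigcup_i(W_i\times W_i)$ and impose $Y(F)\le X(F)-\kappa m$.

**Case 2: $|W|<\beta m$.** Draw $\lceil\eta^{-1}\ln(1/\delta)\rceil$ pairs from the distribution $X/(am)$ and query their endpoints. Next apply the Rectangle Lemma to $X'$ and $I=S\cap V$. Here $\Lambda$ is the part of the spectral decomposition of $X'$ with eigenvalues of absolute value at least $\eta$, so $\|\Lambda\|_F^2\le r$. Set $F=A\times B$ and impose $Y(F)\ge X(F)+\kappa m$.

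*Number of queries.* By the Cutting Lemma, each call has at most $T$ rounds, whatever $S$ is. Each level of recursion divides the number of vertices by at least $r^{1/4}$, so the depth is at most $4k$.

For $a\le1/2$ we have $\eta\ge a^{17}$ and $\kappa/2\ge a^{300k}$. So every value of $\gamma$ and $\kappa$ in the recursion is at least $\alpha_*$. In particular, the hypothesis of Lemma 6 always holds.

A call makes $r\cdot\mathrm{poly}((\log N)/\alpha_*)$ queries of its own and $\mathrm{poly}((\log N)/\alpha_*)$ recursive calls. The total number of queries is therefore
$$N^{1/k}\big((\log N)/\alpha_*\big)^{O(k)}.$$
The inequality $\ln N\le bN^{1/b}$, with $b$ a large multiple of $k^2$, gives $(\log N)^{O(k)}\le N^{1/k}k^{O(k)}$. The total is thus at most $N^{2/k}(1/\alpha)^{k^{O(k)}}$. Running the algorithm with $2k$ in place of $k$ gives the stated bound.

*Correctness.* We show by induction on $m$ that if $G[S\cap V]$ has a matching covering at least $am$ vertices, then $\mathrm{Search}(V,a)$ finds an edge with probability at least $3/4$. This is clear for $m\le r$.

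For $m>r$, fix such a matching and scale it down to $M\in\mathcal P(a)$. Call a round *unlucky* if it finds no edge and imposes a constraint that $M$ violates. The polytope is eventually empty, so a call that finds no edge must have an unlucky round. It suffices to show that each round is unlucky with probability at most $\delta$, conditioned on the past, because $T\delta=1/4$.

In Case 1, we have $X(F)\ge\gamma|W|\ge2\kappa m$. If $M(F)\le\kappa m$, then $M$ satisfies the new constraint.

Suppose instead that $M(F)>\kappa m$. Call $W_i$ *good* if $M(W_i\times W_i)\ge(\kappa/2)|W_i|$. The clusters that are not good contribute at most $\kappa m/2$ to $M(F)$, and each cluster contributes at most its size. So the good clusters contain at least $\kappa m/2$ vertices.

In a good cluster, the edges of the fixed matching that lie inside it cover at least $(\kappa/2)|W_i|$ vertices, so the induction hypothesis applies. Each repetition therefore finds an edge with probability at least $3\kappa/8$. All of them fail with probability at most $\delta$.

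In Case 2, if $X(I\times I)>\eta m$, then each sampled pair is an edge of $G[S]$ with probability at least $\eta$. All of them fail with probability at most $\delta$.

Otherwise $X'(I\times I)\le\eta m$. Since $M$ is supported on $I\times I$, the Rectangle Lemma gives, with probability at least $1-\delta$,
$$M(F)\ge am-\beta m=7\beta m.$$
On the other hand,
$$X(F)\le X'(F)+2|W|\le3\beta m.$$
Since $\kappa\le\beta$, the matrix $M$ satisfies the new constraint. ∎

### 5.3 Proof of Theorem 4

The tester queries $\lceil4/\epsilon\rceil$ random labels, and then runs the algorithm of Theorem 5 on the conflict graph with $\alpha=\epsilon/4$. It rejects exactly when it sees a bad vertex of $S$ or an edge of $G[S]$. It therefore never rejects a realizable pool.

Suppose $\mathrm{err}(\mathcal C)>\epsilon$. By Lemma 1, one of two cases holds.

1. More than $\epsilon n/2$ vertices of $S$ are bad. Then the random labels reveal one with probability at least $1-e^{-2}>3/4$.
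2. Every vertex cover of $G[S]$ has more than $\epsilon n/2=\alpha N$ vertices. The endpoints of a maximal matching form a vertex cover, so Theorem 5 applies.

This proves the statement for pools. The distributional statement follows from the reduction in Section 3.1.

Finally, take $k=\lfloor c_0\log\log d/\log\log\log d\rfloor$ for a small constant $c_0>0$. The exponent $k^{O(k)}$ is then at most $(\log d)^{1/4}$. For $\epsilon\ge2^{-\sqrt{\log d}}$, the number of queries is at most $d^{1/k}2^{(\log d)^{3/4}}=d^{O(1/k)}$. ∎

## 6 Estimating the Optimal Error

**Theorem 7.** *There is $c=c(\epsilon)\ge2^{-O(\epsilon^{-1}\log(1/\epsilon))}$ such that every bipartite pairwise class has an estimator that uses $O_\epsilon(n^{1-c})$ label queries on any pool of size $n$.*

*If the class is binary with VC-dimension $d\ge1$, it has an estimator for arbitrary unknown distributions that uses $O_\epsilon(d^{1-c})$ label queries on $O(d/\epsilon^2)$ unlabeled examples.*

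We again refine a maximum-entropy guess. This time we sparsify the guess, compute a vertex cover of the sparse graph locally, and apply the Rectangle Lemma to the vertices outside the cover. Before the proof, we describe the local computation. We write $\mu(H)$ for the number of edges in a maximum matching of $H$.

### 6.1 Local Access to a Vertex Cover

We use the following theorem of Ghaffari (2022). Given adjacency-list access to a graph with at most $N'$ vertices and maximum degree $D$, a randomized algorithm answers membership queries consistently with a single maximal independent set, using $\mathrm{poly}(D,\log N')$ probes per query. It succeeds for all queries with probability at least $1-1/N'$.

The next lemma combines this theorem with the standard local simulation of augmenting paths (Nguyen and Onak, 2008) and the layering in the proof of König's theorem.

**Lemma 8.** *For $\beta\in(0,1/2]$ there is an integer $K\ge2$ with $K=O(1/\beta^2)$ such that the following holds. Let $Q$ be a known bipartite graph on $N$ vertices with maximum degree at most $\Delta$, where $\Delta\ge\max(\log N,4/\beta)$. Let $S$ be a hidden set.*

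*With probability $1-O_\beta(1/N)$, one can answer membership queries to a fixed vertex cover $Z\subseteq S$ of $Q[S]$ with $|Z|\le\mu(Q[S])+\beta N$. The preprocessing and each answer use at most $\Delta^K$ queries to $S$.*

*Proof.* Let $p=\lceil2/\beta\rceil$, and let $M_0$ be the empty matching. For $\ell=1,\dots,p$, obtain $M_\ell$ by augmenting $M_{\ell-1}$ along a maximal family of vertex-disjoint augmenting paths in $Q[S]$ with $2\ell-1$ edges. By Hopcroft and Karp (1973), $M_\ell$ has no augmenting path with at most $2\ell-1$ edges.

Such a family is a maximal independent set in the intersection graph of these augmenting paths. That graph has at most $N^{2p}$ vertices and degree $\Delta^{O(p)}$. Its adjacency lists can be computed with $\Delta^{O(p)}$ queries to $S$ and $M_{\ell-1}$. By Ghaffari's theorem, a query to $M_\ell$ also costs $\Delta^{O(p)}$ such queries. Hence a query to $M_p$ costs $\Delta^{O(p^2)}$ queries to $S$.

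Let $L$ be the left side of $Q[S]$, and let $L_0$ be its vertices unmatched in $M_p$. For $i=1,\dots,p$, let $R_i$ be the neighbors of $L_{i-1}$ in $Q[S]$ that lie in no earlier $R_j$. Let $L_i$ be their partners in $M_p$. Every vertex of $R_i$ has a partner, since there is no short augmenting path. Each set
$$Z_i=\big(L\setminus(L_0\cup\dots\cup L_{i-1})\big)\cup R_1\cup\dots\cup R_i$$
is a vertex cover of $Q[S]$ of size $|M_p|+|R_i|$. Membership in $R_i$ and $Z_i$ is determined by $S$ and $M_p$ within distance $2p$ in $Q$.

Some $i$ has $|R_i|\le N/p\le\beta N/2$. Using $O(\beta^{-2}\log N)$ random vertices, estimate every $|R_i|$ to within $\pm\beta N/4$. Choose the index with the smallest estimate. Then $|R_i|\le\beta N$, and we take $Z=Z_i$. ∎

### 6.2 Proof of Theorem 7

Let $G$ be the conflict graph, and put $\nu=2\mu(G[S])/N=\mu(G[S])/n$. By Lemma 1 and König's theorem, $\mathrm{err}(\mathcal C)$ equals $\nu$ plus the fraction of examples that are bad. That fraction can be estimated to within $\pm\epsilon/2$ from $O(1/\epsilon^2)$ random labels, with probability $0.95$. It remains to estimate $\nu$.

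Set $\beta=\epsilon/24$ and $\eta=\beta^3/24$, and take $K$ from Lemma 8. Put
$$J=\lceil1/\beta\rceil,\qquad c=(2K)^{-J},\qquad\Delta_j=N^{c(2K)^j}\quad(0\le j\le J).$$
Thus $\Delta_0=N^c$, $\Delta_{j+1}=\Delta_j^{2K}$ and $\Delta_J=N$. We may assume that $N$ is large in terms of $\epsilon$, since otherwise we query every label. Let $T=\lfloor\beta^{-2}\ln N\rfloor+1$ and $\delta=\beta/(100T)$.

For each multiple $\alpha$ of $\beta$ in $(0,1]$, we run a procedure that should answer YES if $\nu\ge\alpha$ and NO if $\nu<\alpha-12\beta$. We output the largest $\alpha$ that receives YES, or $0$ if there is none. If all answers are correct, the output is within $12\beta=\epsilon/2$ of $\nu$.

The procedure starts from $\mathcal P(\alpha)$ and answers NO if the polytope is ever empty. Otherwise, it takes the maximum-entropy element $X$ and performs the following round.

1. **Choose a scale.** The entries of $X$ sum to at most $N$. So for some $j<J$, the entries in $[1/\Delta_{j+1},1/\Delta_j)$ sum to at most $\beta N$. Let $H$ be the set of pairs with $X_{uv}\ge1/\Delta_j$. Let $X'$ keep only the entries of $X$ smaller than $1/\Delta_{j+1}$, so that $\|X'\|_F^2\le N/\Delta_{j+1}$.

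2. **Sparsify.** Choose a subgraph $Q$ of $G$ that contains $H$, has maximum degree at most $2\Delta_j$, and has an edge inside every set $I$ with $X(I\times I)>\eta N$.

3. **Cover.** Use Lemma 8 to get access to a vertex cover $Z$ of $Q[S]$. Compute an estimate $z$ of $|Z|$ to within $\pm\beta N$ from $O(\beta^{-2}\log N)$ random vertices. If $z\ge(\alpha/2-4\beta)N$, answer YES.

4. **Cut.** Otherwise, apply the Rectangle Lemma to $X'$ and $I=S\setminus Z$, with $\Lambda=X'$ and $E=0$. Set $F=(A\times B)\setminus H$ and impose $Y(F)\ge X(F)+\beta N$.

The graph in Step 2 exists, and finding it needs no labels. Keep each edge $uv$ independently with probability $\min(1,\Delta_jX_{uv})$, so that all of $H$ is kept. Expected degrees are at most $\Delta_j$, and $\Delta_j\ge N^c$. By the Chernoff bound, all degrees are at most $2\Delta_j$ with probability $1-o(1)$. A set $I$ with $X(I\times I)>\eta N$ contains no kept edge with probability at most $\exp(-\Delta_j\eta N/2)$. This allows a union bound over all $2^N$ sets.

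*Correctness.* By the Cutting Lemma, there are at most $T/\beta$ rounds over all values of $\alpha$. Each has failure probability at most $\delta+O_\beta(1/N)$. So with probability at least $0.95$, all uses of Lemmas 3 and 8 and all estimates $z$ meet their guarantees. Assume that they do.

If the procedure answers YES, then
$$\mu(G[S])\ge\mu(Q[S])\ge|Z|-\beta N\ge(\alpha/2-6\beta)N.$$
Hence $\nu\ge\alpha-12\beta$, as required.

Now suppose $\nu\ge\alpha$, and fix $M\in\mathcal P(\alpha)$ supported on $S\times S$. We show that $M$ satisfies every imposed constraint. The polytope then never becomes empty, so the procedure must answer YES.

In Step 4 we have $|Z|\le(\alpha/2-3\beta)N$, so
$$M(I\times I)\ge\alpha N-2|Z|\ge6\beta N.$$
The set $I$ is independent in $Q$. Therefore $I\times I$ is disjoint from $H$, and $X'(I\times I)\le X(I\times I)\le\eta N$. The Rectangle Lemma now gives $M(F)\ge5\beta N$.

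The mass of $X$ on $F$ comes only from $X'$ and from the entries in $[1/\Delta_{j+1},1/\Delta_j)$. Thus $X(F)\le X'(A\times B)+\beta N\le2\beta N$, and $M$ satisfies the constraint.

*Number of queries.* Since $N/\Delta_{j+1}\ge1$, a round makes $O_\epsilon\big((N/\Delta_{j+1})\log N\big)$ queries to $Z$ and $S$. Each costs at most $(2\Delta_j)^K$ labels. As $\Delta_{j+1}=\Delta_j^{2K}$, the round costs
$$O_\epsilon(N\Delta_j^{-K}\log N)=O_\epsilon(N^{1-2c}\log N)$$
labels. There are $O_\epsilon(\log N)$ rounds, so the total is $O_\epsilon(N^{1-c})$.

The distributional statement follows from the reduction in Section 3.1. ∎

### 6.3 Isotonic and Lipschitz Regression

**Corollary 9.** *Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[0,1]$ closed under pointwise minimum and maximum. Examples are the monotone functions on any partial order and the $L$-Lipschitz functions on any metric space. On any pool with hidden labels $y_i\in[0,1]$, the value*
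$$\inf_{f\in\mathcal F}\frac1n\sum_{i=1}^n|f(x_i)-y_i|$$
*can be estimated to within $\pm\epsilon$ from $O_\epsilon(n^{1-c(\epsilon/2)})$ labels.*

*Proof.* The binary class of functions $(x,t)\mapsto\mathbf 1[f(x)\ge t]$, for $f\in\mathcal F$, is closed under AND and OR. It is therefore bipartite pairwise.

Let $p=\lceil2/\epsilon\rceil$. Form the pool of points $(x_i,j/p)$, for $i\in[n]$ and $j\in[p]$, with labels $\mathbf 1[y_i\ge j/p]$. For each $f$ and $i$, the fraction of indices $j$ on which the prediction is wrong is within $1/p$ of $|f(x_i)-y_i|$. Apply Theorem 7 to this pool with accuracy $\epsilon/2$. ∎

### 6.4 Lower Bounds

Theorem 4 holds for all pairwise classes, while Theorem 7 assumes a bipartite conflict graph. The next result shows that some such assumption is needed.

**Theorem 10.** *There is a constant $\epsilon_0>0$ such that, for infinitely many $n$, each of the following tasks requires $\Omega(n)$ adaptive label queries on some pool of size $n$:*

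1. *estimating $\mathrm{err}(\mathcal C)$ to within $\pm\epsilon_0$, for a suitable binary pairwise class $\mathcal C$;*
2. *estimating the optimal robust error to within $\pm\epsilon_0$, with three classes and suitable perturbation sets.*

*Proof.* We use the linear systems of Bogdanov et al. (2002). There is a constant $\rho>0$ such that, for arbitrarily large $v$, some matrix $P\in\mathbb F_2^{m\times v}$ with $m=8v$ has three ones in each row, $O(1)$ ones in each column, and every set of at most $\rho v$ rows linearly independent.

Let $\mathrm{sat}(b)$ be the largest number of equations of the system $Pz=b$ that can be satisfied together. Consider two distributions on $b$.

- If $b=Pz$ for a uniform $z$, then $\mathrm{sat}(b)=m$.
- If $b$ is uniform, then $\mathrm{sat}(b)\le3m/4$ except with probability $2^ve^{-m/8}=o(1)$, by Hoeffding's inequality.

Under both distributions, any set of at most $\rho v$ coordinates of $b$ is uniform. So $\rho v$ adaptive queries to $b$ cannot distinguish them. It remains to build pools of size $\Theta(m)$ in which each label depends on at most one coordinate of $b$, and the least number of mistakes is a known constant minus $\mathrm{sat}(b)$.

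Let $\Gamma$ be the usual consistency graph (Feige et al., 1996). It has one vertex for each equation and each assignment to that equation's three variables. Two vertices are adjacent if they disagree on a variable. The graph has $8m$ vertices and bounded degree, and it does not depend on $b$.

Call a vertex *satisfying* if its assignment satisfies its equation. There are $4m$ satisfying vertices, and the largest independent set among them has size $\mathrm{sat}(b)$.

For the first task, let $\mathcal C$ consist of the indicators of independent sets of $\Gamma$. This class is pairwise. Label the satisfying vertices $1$ and the others $0$. The least number of mistakes is $4m-\mathrm{sat}(b)$.

For the second task, replace each edge of $\Gamma$ by a path with two new internal vertices, labeled $2$ and $3$. Label each original vertex $1$, and attach a new leaf to it. The leaf has label $1$ if the original vertex is satisfying, and label $2$ otherwise. Let the perturbation set of each vertex consist of itself and its incident edges.

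The least number of robust mistakes is the minimum size of a vertex cover of the edges whose endpoints have different labels. Some minimum cover contains no leaves, and so contains all non-satisfying original vertices. A subdivided edge needs one internal vertex if one of its endpoints is in the cover, and two otherwise. In the latter case, one internal vertex can be exchanged for an endpoint.

So we may assume that the original vertices outside the cover form an independent set of satisfying vertices, and every such set can occur. The minimum is therefore $|E(\Gamma)|+8m-\mathrm{sat}(b)$. ∎

## References

- K. J. Ahn and S. Guha. Access to data and number of iterations: dual primal algorithms for maximum matching under resource constraints. *ACM Transactions on Parallel Computing*, 2018.
- S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for Unique Games and related problems. *FOCS*, 2010.
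- S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *SOSA*, 2024.
- M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012.
- A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- S. Bhattacharya, P. Kiss, and T. Saranurak. Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. *FOCS*, 2023.
- E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- A. Blum and L. Hu. Active tolerant testing. *COLT*, 2018.
- A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
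- U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 1996.
- E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.
- M. Ghaffari. Local computation of maximal independent set. *FOCS*, 2022.
- O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.
- J. Hopcroft and R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing*, 1973.
- M. Kearns and D. Ron. Testing problems with sublearning sample complexity. *Journal of Computer and System Sciences*, 2000.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
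- J. Lange, R. Rubinfeld, and A. Vasilyan. Properly learning monotone functions via local correction. *FOCS*, 2022.
- J. Lange and A. Vasilyan. Agnostic proper learning of monotone functions: beyond the black-box correction barrier. *FOCS*, 2023.
- H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
- D. Steurer. *On the Complexity of Unique Games and Graph Expansion*. PhD thesis, Princeton University, 2010.
- Y. Tao and Y. Wang. New algorithms for monotone classification. *PODS*, 2021.
- Y. Yoshida. Testing monotonicity of real-valued functions on DAGs. Preprint, 2026.
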